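\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amssymb,amsmath,amsthm,enumerate}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem*{Assumption}{Assumption}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\F{\mathbb{F}}
\def\P{\mathbb{P}}
\def\Fc{\mathcal{F}}
\def\Gc{\mathcal{G}}
\def\Lc{\mathcal{L}}
\def\Pc{\mathcal{P}}
\def\Tc{\mathcal{T}}
\def\Wc{\mathcal{W}}
\def\one{\mathbf{1}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{A short proof of the key equality in\\ mean field optimal stopping with uncontrolled state}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
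\maketitle

\begin{abstract}
\noindent We consider the finite-horizon optimal stopping of a McKean-Vlasov diffusion whose dynamics does not depend on the stopping decision. The coefficients are Lipschitz, the rewards grow at most quadratically, and the terminal reward is a continuous function of the state alone. Cosso and Perelli based the theory of this problem on one equality: the extended value function, evaluated at a random initial state, is the essential supremum of the conditional rewards. We give a short proof of this equality from Fubini's theorem and the separability of $L^1$. The proof needs neither their approximation theorem for stopping times nor the continuity of the value function, and it allows a merely measurable running reward. We then recover the dynamic programming principle and, when the running reward is continuous in the state and the law, the formulas for the Snell envelope and the smallest optimal stopping time.
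\end{abstract}

\section{Introduction}

This article concerns the optimal stopping of the McKean-Vlasov diffusion
\begin{equation}\label{MKV}
\begin{cases}
dX_s=b(s,X_s,\P_{X_s})\,ds+\sigma(s,X_s,\P_{X_s})\,dW_s, & s\in[t,T],\\
X_t=\xi,
\end{cases}
\end{equation}
with Lipschitz coefficients and a square-integrable initial condition. The filtration $\F=(\Fc_s)_s$ is generated by the Brownian motion $W$ and by an independent initial $\sigma$-algebra. Let $X^{t,\xi}$ be the solution and $\Tc_{t,T}$ the set of $\F$-stopping times with values in $[t,T]$. The value of the problem is
\begin{equation}\label{V}
V(t,\xi)\ =\ \sup_{\tau\in\Tc_{t,T}}\E\bigg[\int_t^\tau f\big(s,X_s^{t,\xi},\P_{X_s^{t,\xi}}\big)\,ds+g\big(X_\tau^{t,\xi}\big)\bigg],
\end{equation}
where $f$ and $g$ have at most quadratic growth and $g$ is continuous.

Cosso and Perelli \cite{CP} treat this problem by separating the state from its law. If $\xi$ has law $\mu$, they freeze the marginals $\P_s^{t,\mu}$ of $X^{t,\xi}$ in the coefficients and start the resulting equation from a point $x$, obtaining a process $X^{t,x,\mu}$. The extended value function $\tilde V(t,x,\mu)$ is the best expected reward for this process among the stopping times of the increments $(W_s-W_t)_{s\in[t,T]}$. Their central result \cite[Theorem 3.1]{CP} is that, for every square-integrable $\Fc_t$-measurable $\eta$,
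\begin{equation}\label{key}
\tilde V(t,\eta,\mu)\ =\ \esssup_{\tau\in\Tc_{t,T}}\E\bigg[\int_t^\tau f\big(s,X_s^{t,\eta,\mu},\P_s^{t,\mu}\big)\,ds+g\big(X_\tau^{t,\eta,\mu}\big)\,\bigg|\,\Fc_t\bigg],\qquad\P\text{-a.s.}
\end{equation}
They first take $\eta$ simple, and then pass to the limit in $\tau$, in $\eta$, and under the essential supremum. This requires the continuity of $\tilde V$ and an approximation theorem for stopping times, which is proved in a separate paper \cite[Theorem 3.1]{CP2}.

We prove \eqref{key} directly for general $\eta$ and $\tau$ (Theorem \ref{T:key}), by two observations. First, the events $\{\tau\le q\}$, with $q$ rational, are traces on the diagonal of measurable subsets of $\Omega\times\Omega$. This writes $\tau$ exactly as a family of stopping times of the increments, indexed by the past, and Fubini's theorem gives the inequality ``$\ge$''. Second, the stopping times of the increments form a separable subset of $L^1$. A single sequence of them therefore computes $\tilde V(t,x,\mu)$ for all $x$ at once, which gives ``$\le$''. Continuity in $x$ plays no role, so $f$ need only be measurable, whereas \cite{CP} assumes local uniform continuity in the state and the law.

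The other results of \cite{CP} then have brief proofs. Under the same assumptions we obtain the formula $V(t,\xi)=\int\tilde V(t,x,\mu)\,\mu(dx)$ (Corollary \ref{C:values}) and the dynamic programming principle (Theorem \ref{T:DPP}). If $f$ is continuous in the state and the law, we identify the Snell envelope and the smallest optimal stopping time (Theorem \ref{T:Snell}). If $b,\sigma,f$ are jointly continuous, we obtain the viscosity property of $\tilde V$, with respect to test functions that satisfy It\^o's formula with a continuous drift (Theorem \ref{T:HJB}).

\medskip

Equalities such as \eqref{key} have a long history. For Markov processes they are obtained from excessive functions and time discretization \cite{Shiryaev}, or from randomized stopping times \cite{ELM}. For controlled diffusions, one inequality usually comes from fixing the past of the control, on a canonical space or under regular conditional probabilities; see \cite{BT,CTT,DM}. The other comes from a regularity and covering argument, or from measurable selection \cite{ET}. Our first observation is a form of this conditioning argument. The closest statement known to us is due to Esmaeeli and Imkeller \cite[Proposition 3.3 and Corollary 3.4]{EI}. Using predictable sets and the d\'ebut theorem, they represent a stopping time of a filtration enlarged by a real random variable as a parametrized stopping time of the original filtration. The diagonal embedding is borrowed from the theory of enlargement of filtrations, see \cite{ADI}. Reducing a set of controls to a countable one is also an old device, see \cite[Chapter 3]{Krylov}, and separability is used to settle measurability questions in \cite{DQS}. None of these ideas originates here. Our contribution is to put them in a form that proves \eqref{key} in a few lines on the given probability space, with no canonical space, regular conditional probability, Markov property, time discretization, covering or selection theorem. We do not consider the different problem of \cite{TTZ}, in which stopping changes the law entering the coefficients.

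\medskip

Section \ref{S:problem} fixes the setting. Section \ref{S:extended} introduces the extended problem and contains the whole proof of \eqref{key}. Sections \ref{S:Snell}, \ref{S:DPP} and \ref{S:HJB} give the applications to the Snell envelope, to dynamic programming and to the Hamilton-Jacobi-Bellman equation.

\section{The mean field optimal stopping problem}\label{S:problem}

\textbf{Probabilistic framework.} The setting is that of \cite{CP}. Let $T>0$, and let $W$ be an $m$-dimensional Brownian motion on a complete probability space $(\Omega,\Fc,\P)$. Let $\Gc\subset\Fc$ be a $\sigma$-algebra independent of $W$ which supports a uniform random variable. For $0\le t\le s\le T$, with $\mathcal N$ the family of $\P$-null sets, put
\[
\Fc_s=\sigma(W_r:r\le s)\vee\Gc\vee\mathcal N,\qquad \Fc_s^{t,W}=\sigma(W_r-W_t:t\le r\le s)\vee\mathcal N.
\]
We write $\Tc_{t,T}$ and $\tilde\Tc_{t,T}$ for the $[t,T]$-valued stopping times of $\F=(\Fc_s)_s$ and of $\F^{t,W}=(\Fc^{t,W}_s)_s$, respectively. Thus $\tilde\Tc_{t,T}\subset\Tc_{t,T}$. We use three standard facts.
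\begin{enumerate}[(F1)]
\item $\Fc_s=\Fc_t\vee\Fc_s^{t,W}$, and $\Fc_t$ is independent of $\Fc_T^{t,W}$.
\item The filtrations $\F^{t,W}$ and $\F$ are right-continuous (see \cite[Section 2.7]{KS}).
\item $L^1(\Fc_T^{t,W})$ is separable, because $\Fc_T^{t,W}$ is generated, up to null sets, by the countably many variables $W_q-W_t$ with $q$ rational.
\end{enumerate}
Let $\Pc_2(\R^d)$ be the set of probability measures with finite second moment, equipped with the Wasserstein distance $\Wc_2$, and let $\|\mu\|_2=\Wc_2(\mu,\delta_0)$. We are given Borel functions $b,\sigma,f$ on $[0,T]\times\R^d\times\Pc_2(\R^d)$, with values in $\R^d$, $\R^{d\times m}$, $\R$, and a function $g\colon\R^d\to\R$. The next two assumptions hold throughout.

\begin{Assumption}[\textbf{A$_{b,\sigma}$}]
The functions $b$ and $\sigma$ are Lipschitz in $(x,\mu)$, with a constant independent of $t$, and $t\mapsto|b(t,0,\delta_0)|+|\sigma(t,0,\delta_0)|$ is bounded.
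\end{Assumption}

\begin{Assumption}[\textbf{A$_{f,g}$}]
The function $g$ is continuous and, for some constant $K$ and all $(t,x,\mu)$,
\[
|f(t,x,\mu)|\le K(1+|x|^2+\|\mu\|_2^2),\qquad |g(x)|\le K(1+|x|^2).
\]
\end{Assumption}

\noindent The following one is imposed only where it is mentioned. All three are implied by the assumptions of \cite{CP}.

\begin{Assumption}[\textbf{C$_f$}]
For each $t$, the map $(x,\mu)\mapsto f(t,x,\mu)$ is continuous.
\end{Assumption}

\noindent\textbf{State process and value function.} We recall the classical well-posedness of \eqref{MKV}, see \cite[Theorem 4.21 and Section 5.7.4]{CD}. For $\xi\in L^2(\Fc_t;\R^d)$ there is a unique continuous adapted solution $X^{t,\xi}$ with square-integrable supremum, and
\[
\E\Big[\sup_{t\le s\le T}|X_s^{t,\xi}|^2\Big]\ \le\ C\big(1+\E[|\xi|^2]\big).
\]
By uniqueness in law, the distribution $\P_s^{t,\mu}$ of $X_s^{t,\xi}$ depends on $\xi$ only through $\mu=\P_\xi$. Every $\mu\in\Pc_2(\R^d)$ is the law of a $\Gc$-measurable variable, so the continuous curve $s\mapsto\P_s^{t,\mu}$ is defined for all $(t,\mu)$. The value function $V$ is given by \eqref{V}.

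\section{Extended mean field optimal stopping problem}\label{S:extended}

\textbf{State process with frozen law.} For $(t,x,\mu)\in[0,T]\times\R^d\times\Pc_2(\R^d)$, let $X^{t,x,\mu}$ solve
\begin{equation}\label{SDE}
dX_s=b(s,X_s,\P_s^{t,\mu})\,ds+\sigma(s,X_s,\P_s^{t,\mu})\,dW_s,\quad s\in[t,T],\qquad X_t=x.
\end{equation}
This is an ordinary It\^o equation with Lipschitz coefficients, for which we recall the textbook results (see \cite[Chapter 9]{Baldi}). The solution is unique and $\F^{t,W}$-adapted, and it has a version that is continuous in $(s,x)$ for every $\omega$. We fix this version. For $\eta\in L^2(\Fc_t;\R^d)$ we define $X^{t,\eta,\mu}$, as in \cite{CP}, by substituting $\eta$ for $x$. It is the unique solution of \eqref{SDE} with initial condition $\eta$, and
\[
\E\Big[\sup_{t\le s\le T}|X_s^{t,\eta,\mu}|^2\Big]\ \le\ C\big(1+\E[|\eta|^2]+\|\mu\|_2^2\big).
\]
In particular, $X^{t,\xi,\P_\xi}=X^{t,\xi}$ up to indistinguishability.

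\medskip

\noindent\textbf{Gain process and extended value function.} Set
\[
G_s^{t,x,\mu}\ =\ \int_t^s f\big(r,X_r^{t,x,\mu},\P_r^{t,\mu}\big)\,dr+g\big(X_s^{t,x,\mu}\big),\qquad s\in[t,T],
\]
and define $G^{t,\eta,\mu}$ by substitution. The map $(x,s,\omega)\mapsto G_s^{t,x,\mu}(\omega)$ is continuous in $s$ and measurable for $\mathcal B(\R^d\times[t,T])\otimes\Fc_T^{t,W}$. By (\textbf{A}$_{f,g}$), for every $\eta\in L^2(\Fc_t;\R^d)$, constant or not,
\begin{equation}\label{bound}
\E\Big[\sup_{t\le s\le T}|G_s^{t,\eta,\mu}|\Big]\ \le\ C\big(1+\E[|\eta|^2]+\|\mu\|_2^2\big).
\end{equation}
The extended reward functional and value function are the deterministic functions
\[
\tilde J(t,x,\mu,\rho)=\E\big[G_\rho^{t,x,\mu}\big],\quad\rho\in\tilde\Tc_{t,T},\qquad\qquad \tilde V(t,x,\mu)=\sup_{\rho\in\tilde\Tc_{t,T}}\tilde J(t,x,\mu,\rho).
\]
The symbols $\tilde J(t,\eta,\mu,\rho)$ and $\tilde V(t,\eta,\mu)$ denote their compositions with $\eta$. We can now state the key equality.

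\begin{Theorem}\label{T:key}
Assume \textup{(\textbf{A}$_{b,\sigma}$)} and \textup{(\textbf{A}$_{f,g}$)}. For all $t\in[0,T]$ and $\mu\in\Pc_2(\R^d)$, the function $\tilde V(t,\cdot,\mu)$ is Borel, and for every $\eta\in L^2(\Fc_t;\R^d)$
\[
\tilde V(t,\eta,\mu)\ =\ \esssup_{\tau\in\Tc_{t,T}}\E\big[G_\tau^{t,\eta,\mu}\,\big|\,\Fc_t\big],\qquad\P\text{-a.s.}
\]
\end{Theorem}

\noindent Until the end of this section $t$, $\mu$ and $\eta$ are fixed, and we abbreviate
\[
G^x=G^{t,x,\mu},\qquad G^\eta=G^{t,\eta,\mu},\qquad j(x,\rho)=\tilde J(t,x,\mu,\rho),\qquad v(x)=\tilde V(t,x,\mu).
\]
The proof rests on an exact formula for the conditional reward.

\begin{Lemma}\label{L:sections}
For every $\tau\in\Tc_{t,T}$ there is a family $(\tau^\omega)_{\omega\in\Omega}$ in $\tilde\Tc_{t,T}$ such that
\begin{equation}\label{freeze}
\E\big[G_\tau^\eta\,\big|\,\Fc_t\big](\omega)\ =\ j\big(\eta(\omega),\tau^\omega\big),\qquad\text{for $\P$-a.e. }\omega.
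\end{equation}
If $\tau\in\tilde\Tc_{t,T}$, one can take $\tau^\omega=\tau$ for all $\omega$.
\end{Lemma}

\begin{proof}
Let $\Delta(\omega)=(\omega,\omega)$. Since $\Delta^{-1}(A\times B)=A\cap B$, property (F1) says that
\begin{equation}\label{diag}
\Fc_s=\Delta^{-1}\big(\Fc_t\otimes\Fc_s^{t,W}\big),\qquad\qquad \P\circ\Delta^{-1}=\P\otimes\P\quad\text{on }\Fc_t\otimes\Fc_T^{t,W}.
\end{equation}
For each rational $q\in[t,T)$, choose $C_q\in\Fc_t\otimes\Fc_q^{t,W}$ with $\Delta^{-1}(C_q)=\{\tau\le q\}$, and set
\[
\theta(\omega,\omega')\ =\ \inf\{q:(\omega,\omega')\in C_q\},\qquad\inf\emptyset=T.
\]
Then $\theta(\omega,\omega)=\tau(\omega)$, and $\{\theta<s\}=\bigcup_{q<s}C_q\in\Fc_t\otimes\Fc_s^{t,W}$ for all $s\in[t,T]$. Taking sections and using (F2), we see that $\tau^\omega:=\theta(\omega,\cdot)$ belongs to $\tilde\Tc_{t,T}$ for every $\omega$. If $\tau\in\tilde\Tc_{t,T}$, take instead $\theta(\omega,\omega')=\tau(\omega')$.

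The function $\Phi(\omega,\omega')=G^{\eta(\omega)}_{\theta(\omega,\omega')}(\omega')$ is $\Fc_t\otimes\Fc_T^{t,W}$-measurable, and $\Phi\circ\Delta=G_\tau^\eta$. By \eqref{bound} and \eqref{diag} it is $\P\otimes\P$-integrable. Hence, for $A\in\Fc_t$, Fubini's theorem gives
\[
\E\big[\one_A\,G_\tau^\eta\big]\ =\ \int_A\int_\Omega\Phi(\omega,\omega')\,\P(d\omega')\,\P(d\omega)\ =\ \int_A j\big(\eta(\omega),\tau^\omega\big)\,\P(d\omega),
\]
and the last integrand is $\Fc_t$-measurable. This is \eqref{freeze}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:key}]
\textsc{Step} 1. \emph{The inequality} ``$\le$''. By (F3), the subset $\tilde\Tc_{t,T}$ of $L^1(\Fc_T^{t,W})$ contains a sequence $(\rho_n)_n$ that is dense in it. Each $\rho\in\tilde\Tc_{t,T}$ is then the almost sure limit of some sequence $(\rho_{n_k})_k$. Since $G^x$ has continuous paths, \eqref{bound} and dominated convergence give $j(x,\rho_{n_k})\to j(x,\rho)$. Therefore
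\begin{equation}\label{countable}
v(x)\ =\ \sup_n j(x,\rho_n),\qquad\text{for every }x\in\R^d.
\end{equation}
Each $j(\cdot,\rho_n)$ is Borel by Fubini's theorem, and so is $v$. By the last assertion of Lemma \ref{L:sections}, almost surely,
\[
v(\eta)\ =\ \sup_n\E\big[G^\eta_{\rho_n}\,\big|\,\Fc_t\big]\ \le\ \esssup_{\tau\in\Tc_{t,T}}\E\big[G_\tau^\eta\,\big|\,\Fc_t\big].
\]
\textsc{Step} 2. \emph{The inequality} ``$\ge$''. For $\tau\in\Tc_{t,T}$, the right-hand side of \eqref{freeze} is at most $v(\eta(\omega))$, by the definition of $v$.
\end{proof}

\noindent The same sequence $(\rho_n)_n$ provides stopping times that are nearly optimal for almost every past.

\begin{Corollary}\label{C:eps}
For every $\varepsilon>0$ there is $\tau_\varepsilon\in\Tc_{t,T}$ such that $\E[G^{t,\eta,\mu}_{\tau_\varepsilon}\,|\,\Fc_t]\ge\tilde V(t,\eta,\mu)-\varepsilon$ almost surely.
\end{Corollary}

\begin{proof}
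Let $N$ be the first $n$ with $j(\eta,\rho_n)>v(\eta)-\varepsilon$. It is $\Fc_t$-measurable, and finite by \eqref{countable}. Thus $\tau_\varepsilon=\rho_N$ belongs to $\Tc_{t,T}$. On $\{N=n\}$ its conditional reward is $j(\eta,\rho_n)$, by Lemma \ref{L:sections}.
\end{proof}

\begin{Corollary}\label{C:values}
For $x\in\R^d$, and for $\xi\in L^2(\Fc_t;\R^d)$ with law $\mu$,
\[
\tilde V(t,x,\mu)=\sup_{\tau\in\Tc_{t,T}}\E\big[G_\tau^{t,x,\mu}\big],\qquad\qquad V(t,\xi)=\int_{\R^d}\tilde V(t,y,\mu)\,\mu(dy).
\]
\end{Corollary}

\begin{proof}
Taking expectations in Theorem \ref{T:key} and Corollary \ref{C:eps} gives $\sup_{\tau\in\Tc_{t,T}}\E[G_\tau^\eta]=\E[v(\eta)]$. Apply this with $\eta=x$ and with $\eta=\xi$.
\end{proof}

\section{Snell envelope and optimal stopping time}\label{S:Snell}

Fix $t$, $\mu$ and $\eta\in L^2(\Fc_t;\R^d)$. Write $X=X^{t,\eta,\mu}$, $G=G^{t,\eta,\mu}$, $\mu_s=\P_s^{t,\mu}$, and define
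\begin{equation}\label{Y}
Y_s\ =\ \int_t^s f(r,X_r,\mu_r)\,dr+\tilde V(s,X_s,\mu_s),\qquad s\in[t,T].
\end{equation}

\begin{Theorem}\label{T:Snell}
Assume also \textup{(\textbf{C}$_f$)}. Then $Y$ is continuous and is the Snell envelope of $G$. The stopping time
\[
\hat\tau\ =\ \inf\big\{s\in[t,T]\ \big|\ \tilde V(s,X_s,\mu_s)=g(X_s)\big\}
\]
is the smallest maximizer of $\E[G_\tau]$ over $\Tc_{t,T}$, and $Y_{\cdot\wedge\hat\tau}$ is a martingale. For $\eta=\xi$ and $\mu=\P_\xi$, $\hat\tau$ is the smallest optimal stopping time for $V(t,\xi)$.
\end{Theorem}

\noindent We prepare the proof with two lemmas, the first of which does not use (\textbf{C}$_f$).

\begin{Lemma}\label{L:Y}
For each $s\in[t,T]$, almost surely, $Y_s=\esssup_{\tau\in\Tc_{s,T}}\E[G_\tau\,|\,\Fc_s]$. Moreover, for each $\varepsilon>0$ there is $\tau_\varepsilon\in\Tc_{s,T}$ with $\E[G_{\tau_\varepsilon}\,|\,\Fc_s]\ge Y_s-\varepsilon$ almost surely.
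\end{Lemma}

\begin{proof}
Uniqueness for \eqref{MKV} gives $\P_r^{s,\mu_s}=\mu_r$ for $r\ge s$. Uniqueness for \eqref{SDE} then gives $X^{s,X_s,\mu_s}=X$ on $[s,T]$. Hence $G=\int_t^s f(r,X_r,\mu_r)\,dr+G^{s,X_s,\mu_s}$ on $[s,T]$. Apply Theorem \ref{T:key} and Corollary \ref{C:eps} to the data $(s,X_s,\mu_s)$.
\end{proof}

\begin{Lemma}\label{L:cont}
Under \textup{(\textbf{C}$_f$)}, the function $\tilde V$ is continuous on $[0,T]\times\R^d\times\Pc_2(\R^d)$.
\end{Lemma}

\begin{proof}
For $z=(t,x,\mu)$ and $s<t$, set $X_s^z=x$, $\P_s^{t,\mu}=\mu$ and $G_s^z=g(x)$. Since $G^z_\tau=G^z_{\tau\vee t}$, Corollary \ref{C:values} gives $\tilde V(z)=\sup_{\tau\in\Tc_{0,T}}\E[G_\tau^z]$. Consequently,
\[
|\tilde V(z)-\tilde V(z')|\ \le\ \E\Big[\sup_{0\le s\le T}|G_s^z-G_s^{z'}|\Big].
\]
Regard \eqref{MKV} and \eqref{SDE} as equations on $[0,T]$, with coefficients multiplied by $\one_{[t,T]}$. Apply the inequalities of Doob and Gronwall, first to \eqref{MKV} with optimally coupled $\Gc$-measurable initial conditions, and then to \eqref{SDE}. This yields the usual stability estimate: for $z$ and $z'=(t',x',\mu')$ in a bounded set,
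\[
\sup_s\Wc_2^2\big(\P_s^{t,\mu},\P_s^{t',\mu'}\big)+\E\Big[\sup_s|X_s^z-X_s^{z'}|^2\Big]\ \le\ C\big(|t-t'|+|x-x'|^2+\Wc_2^2(\mu,\mu')\big).
\]
Let $z_n\to z$. Every subsequence has a further subsequence along which $X^{z_n}\to X^z$ uniformly, almost surely. Along it, $\sup_s|G_s^{z_n}-G_s^z|\to0$ almost surely, by (\textbf{C}$_f$), dominated convergence in time, and the uniform continuity of $g$ on compact sets. These variables are uniformly integrable, being bounded by $C(1+\sup_s|X_s^{z_n}|^2+\sup_s|X_s^z|^2)$, which converges in $L^1$. Thus $\tilde V(z_n)\to\tilde V(z)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:Snell}]
As in \cite{CP}, we use the following classical result \cite[Theorem 2.2]{PS}. Let $G$ be continuous and adapted, with integrable supremum, and let $S$ be a right-continuous version of $s\mapsto\esssup_{\tau\in\Tc_{s,T}}\E[G_\tau\,|\,\Fc_s]$. Then $S$ is the smallest right-continuous supermartingale above $G$, the first time at which $S=G$ is the smallest optimal stopping time, and $S$ stopped at that time is a martingale. By Lemmas \ref{L:Y} and \ref{L:cont}, $Y$ is a continuous choice of $S$. Finally, $Y_s-G_s=\tilde V(s,X_s,\mu_s)-g(X_s)$.
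\end{proof}

\section{Dynamic programming principle}\label{S:DPP}

The next result holds under (\textbf{A}$_{b,\sigma}$) and (\textbf{A}$_{f,g}$) alone.

\begin{Theorem}\label{T:DPP}
For all $(t,x,\mu)\in[0,T]\times\R^d\times\Pc_2(\R^d)$ and $t'\in[t,T]$,
\begin{align*}
\tilde V(t,x,\mu)\ =\ \sup_{\tau\in\Tc_{t,T}}\E\bigg[\int_t^{\tau\wedge t'}f\big(s,X_s^{t,x,\mu},\P_s^{t,\mu}\big)\,ds\ &+\ g\big(X_\tau^{t,x,\mu}\big)\one_{\{\tau<t'\}}\\
&+\ \tilde V\big(t',X_{t'}^{t,x,\mu},\P_{t'}^{t,\mu}\big)\one_{\{\tau\ge t'\}}\bigg].
\end{align*}
\end{Theorem}

\begin{proof}
Take $\eta=x$ in \eqref{Y}. The variable inside the expectation is $R_\tau=G_\tau\one_{\{\tau<t'\}}+Y_{t'}\one_{\{\tau\ge t'\}}$. Let $\tau_\varepsilon\in\Tc_{t',T}$ be given by Lemma \ref{L:Y} with $s=t'$. That lemma yields
\[
\E[G_{\tau\vee t'}\,|\,\Fc_{t'}]\ \le\ Y_{t'}\ \le\ \E[G_{\tau_\varepsilon}\,|\,\Fc_{t'}]+\varepsilon.
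\]
Since $\{\tau\ge t'\}\in\Fc_{t'}$, the time $\tau'=\tau\one_{\{\tau<t'\}}+\tau_\varepsilon\one_{\{\tau\ge t'\}}$ belongs to $\Tc_{t,T}$, and
\[
\E[G_\tau]\ \le\ \E[R_\tau]\ \le\ \E[G_{\tau'}]+\varepsilon.
\]
Take the supremum over $\tau$, use Corollary \ref{C:values}, and let $\varepsilon\to0$.
\end{proof}

\section{Hamilton-Jacobi-Bellman equation}\label{S:HJB}

We end with the variational inequality
\begin{equation}\label{HJB}
\begin{cases}
\max\{\partial_tu+\Lc_tu+f,\ g-u\}=0, & \text{on }[0,T)\times\R^d\times\Pc_2(\R^d),\\
u(T,x,\mu)=g(x), & (x,\mu)\in\R^d\times\Pc_2(\R^d).
\end{cases}
\end{equation}
Here, with $\partial_\mu$ the Lions derivative,
\begin{align*}
\Lc_tu(t,x,\mu)\ &=\ \langle b,\partial_xu\rangle(t,x,\mu)+\tfrac12\operatorname{tr}\big(\sigma\sigma^{\top}\partial_x^2u\big)(t,x,\mu)\\
&\quad+\int_{\R^d}\Big(\big\langle b(t,y,\mu),\partial_\mu u(t,x,\mu,y)\big\rangle+\tfrac12\operatorname{tr}\big(\sigma\sigma^{\top}(t,y,\mu)\,\partial_y\partial_\mu u(t,x,\mu,y)\big)\Big)\mu(dy).
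\end{align*}

\begin{Definition}\label{D:test}
A test function is a continuous function $\varphi$ for which $\partial_t\varphi+\Lc_t\varphi$ is defined and Borel, and such that, for every $(t,x,\mu)$:
\begin{enumerate}[\upshape1)]
\item the process $D_s=(\partial_t\varphi+\Lc_t\varphi)(s,X_s^{t,x,\mu},\P_s^{t,\mu})$ has continuous paths;
\item the process $M_s=\varphi(s,X_s^{t,x,\mu},\P_s^{t,\mu})-\varphi(t,x,\mu)-\int_t^sD_r\,dr$ is a local martingale.
\end{enumerate}
A continuous function $u$ with $u(T,\cdot,\cdot)=g$ is a viscosity solution of \eqref{HJB} if the following holds. Whenever $\varphi$ is a test function with $\varphi\le u$ (resp. $\varphi\ge u$) everywhere, and $\varphi=u$ at a point with $t<T$, one has $\max\{\partial_t\varphi+\Lc_t\varphi+f,\ g-\varphi\}\le0$ (resp. $\ge0$) at that point.
\end{Definition}

\begin{Remark}
In \cite{CP} the test functions are described by smoothness conditions taken from \cite[Proposition 5.102]{CD}, which are used through It\^o's formula and the continuity of its drift. We take these two properties as the definition, and do not examine which smoothness and integrability conditions guarantee them.
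\end{Remark}

\begin{Theorem}\label{T:HJB}
If $b,\sigma,f$ are also jointly continuous, then $\tilde V$ is a viscosity solution of \eqref{HJB} in the sense of Definition \ref{D:test}.
\end{Theorem}

\begin{proof}
We follow the classical martingale argument, see for instance \cite{OR}. The terminal condition is clear, and $\tilde V$ is continuous by Lemma \ref{L:cont}. Let $\varphi$ be a test function that equals $\tilde V$ at $(t,x,\mu)$, with $t<T$. In the notation of Section \ref{S:Snell} with $\eta=x$, put $H_s=D_s+f(s,X_s,\mu_s)$ and
\[
Z_s\ =\ \int_t^sf(r,X_r,\mu_r)\,dr+\varphi(s,X_s,\mu_s)\ =\ Y_t+\int_t^sH_r\,dr+M_s.
\]
Let $\kappa$ be the first time at which $|M_s|+|H_s-H_t|\ge1$, with $\kappa=T$ if there is none. Then $\kappa>t$ almost surely. For any stopping time $\beta$ with $t<\beta\le\kappa$, optional stopping and bounded convergence give
\begin{equation}\label{limit}
\lim_{h\downarrow0}\frac{\E[Z_{\beta\wedge(t+h)}]-Y_t}{h}\ =\ H_t\ =\ (\partial_t\varphi+\Lc_t\varphi+f)(t,x,\mu).
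\end{equation}
\emph{Supersolution property.} If $\varphi\le\tilde V$, then $Z\le Y$. Since $Y$ is a supermartingale, \eqref{limit} with $\beta=\kappa$ gives $H_t\le0$. Also $\varphi(t,x,\mu)=\tilde V(t,x,\mu)\ge g(x)$.

\smallskip

\noindent\emph{Subsolution property.} If $\varphi\ge\tilde V$, then $Z\ge Y$. We may assume $\tilde V(t,x,\mu)>g(x)$, since otherwise there is nothing to prove. Then $\hat\tau>t$ by continuity. Since $Y_{\cdot\wedge\hat\tau}$ is a martingale, \eqref{limit} with $\beta=\kappa\wedge\hat\tau$ gives $H_t\ge0$.
\end{proof}

\end{document}
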